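# ONE SUMMARY FOR ALL NORMS: DISTRIBUTED CLUSTERING WITH OUTLIERS AND FAIRNESS BEYOND k-CENTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A summary of distributed data is usually built for one clustering objective. We show that a single small summary serves every objective in which each cluster pays a monotone symmetric norm of its distances and a second such norm combines the cluster costs. This family includes k-center, k-median, k-means, sum of radii, and minimum-load clustering. In any metric space, each worker deterministically computes $O_\varepsilon(k^{1+\varepsilon}(z+k^3\log n))$ weighted points without knowing the norms. Their union preserves the cost of every choice of $k$ centers with $z$ outliers, within a constant factor depending only on $\varepsilon$. Hence every sequential approximation algorithm for this family yields a two-round MAPREDUCE algorithm with constant loss and no extra centers or outliers. For norms of the cluster radii, $O_\varepsilon(k^{1+\varepsilon}(z+g))$ unweighted points suffice, even with center quotas on $g$ groups. We also prove that such a summary cannot have size $k\,\mathrm{polylog}\,k$, and that dropping the symmetry between clusters forces $\Omega(2^k)$ communication.

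## 1 INTRODUCTION

Clustering represents a large dataset by a few centers. When the data are noisy, one may discard $z$ points as outliers (Charikar et al., 2001). When they are spread over many machines, each machine should send only a short summary to a coordinator (Malkomes et al., 2015; Ceccarello et al., 2019). Anonymous (2027) gives a simple summary for k-center with outliers: a worker drops a point once it has retained $z+1$ witnesses within twice the optimal radius. This yields a $(6+\varepsilon)$-approximation, and an $(11+\varepsilon)$-approximation under group quotas on the centers, using $O(k(z+g))$ points per worker and radius guess in any metric.

That rule depends on all clusters sharing one radius. Many objectives instead charge each cluster separately, as in the sum of radii or the maximum cluster load. The error that a worker can afford at a point then depends on which cluster will serve it, and this is decided by data on other machines. If each of $m$ workers makes an error comparable to the optimum, the errors can add up.

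In this paper, we ask how far witness summaries extend. We study the *cluster-aware norm objectives* of Herold et al. (2025a), where an inner norm measures each cluster and an outer norm combines the cluster costs. Our results are as follows.

- **All objectives at once (Theorem 6).** One deterministic, polynomial-time summary of $O_\varepsilon(k^{1+\varepsilon}(z+k^3\log n))$ points per worker preserves all these objectives within a factor $2^{O(1/\varepsilon)}$. Neither bound depends on the dimension, the aspect ratio, or the number of workers.
- **Fairness (Theorem 10).** For all monotone symmetric norms of the radii, $O_\varepsilon(k^{1+\varepsilon}(z+g))$ unweighted points support exact group quotas and an exact outlier budget. This is within $O_\varepsilon(k^\varepsilon)$ of the size that Anonymous (2027) uses for k-center alone.
- **Limits (Theorems 12 and 13).** A summary that serves all norms needs $k^{1+\Omega(1/\log\log k)}$ points. For an asymmetric outer norm, any fixed approximation factor can require $\Omega(2^k)$ bits, in any number of rounds.

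To our knowledge, no constant-factor composable summary of size $\mathrm{poly}(k,\log n)$ was known in general metrics even for the sum of radii without outliers. Our constants are large and not optimized, and specialized algorithms remain better for k-center itself.

The main idea is to count witnesses at many scales, requiring more of them in larger balls. If a witness of an omitted point is served from far away, the point can join that witness's cluster. Otherwise, many centers must crowd around the point, and one of them can serve it by borrowing the budget of another cluster. We arrange these loans using the centers alone, once for all workers, so that every symmetric norm grows by only a constant factor.

### 1.1 RELATED WORKS

**DISTRIBUTED k-CENTER.** Two-round algorithms are known with outliers (Malkomes et al., 2015; Ceccarello et al., 2019), with center quotas (Chiplunkar et al., 2020), and with both (Anonymous, 2027). The use of $z+1$ witnesses goes back to McCutchen & Khuller (2008).

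**CLUSTER-AWARE OBJECTIVES.** Sequential polynomial-time constant approximations are known for the sum of radii (Charikar & Panigrahy, 2004), also with outliers (Buchem et al., 2024). Herold et al. (2025a) obtain them for ordered norms of the radii and for sums of top-$t$ cluster costs. Herold et al. (2025b) give an $O(k)$-approximation for arbitrary pairs of norms. Gadekar (2026) gives a fixed-parameter $(3+\varepsilon)$-approximation for norms of the radii with fairness and outliers.

**CORESETS.** Simultaneous coresets are known for a bounded range of distance powers (Bachem et al., 2018) and for ordered k-median in fixed dimension (Braverman et al., 2019). Those objectives do not charge clusters separately. Coresets for covering by balls of different radii are known in Euclidean space, with size exponential in $k$ and the dimension (Agarwal et al., 2005; Har-Peled, 2004).

**BORROWED IDEAS.** Repeatedly peeling off a coreset is used by Agarwal et al. (2008) for outliers and by Varadarajan & Xiao (2012) to pass from maxima to sums. Enumerating rounded monotone profiles is standard in norm optimization (Chakrabarty & Swamy, 2019). Our scale-dependent capacities are a discrete analogue of Frostman's lemma (see Mattila, 1995).

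## 2 PRELIMINARY

Let $P$ be a multiset of $n\ge2$ points in a metric space $(X,d)$, and let $B(p,r)$ denote a closed ball. A point of integer weight $t$ stands for $t$ separate copies.

**NORM CLUSTERING WITH OUTLIERS.** Fix monotone symmetric norms $f$ on $\mathbb R^n$ and $h$ on $\mathbb R^k$. We pad short vectors with zeros, and apply $f$ to the $n$ largest entries of longer ones. Let $C=(c_1,\dots,c_k)$ be a tuple of centers, with repetitions allowed. An *assignment* $\sigma$ gives each point a label in $[k]$ or declares it an outlier. Cluster $j$ has cost
$$\rho_j=f\big((d(p,c_j))_{p:\sigma(p)=j}\big).$$
Let $\mathrm{cost}_z(P,C)$ be the minimum of $h(\rho)$ over assignments with at most $z$ outliers. The goal is to minimize it over $C\in P^k$.

For example, $(f,h)=(\|\cdot\|_\infty,\|\cdot\|_1)$ is the sum of radii, and $(\|\cdot\|_1,\|\cdot\|_\infty)$ is minimum load. In the *fair* version, $P$ is partitioned into nonempty groups $G_1,\dots,G_g$, and $k_\ell$ entries of $C$ must come from $G_\ell$, where $\sum_\ell k_\ell=k$. Since clusters may be empty, these quotas act as upper bounds.

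**DISTRIBUTED MODEL.** The input is split arbitrarily as $P=P_1\dot\cup\cdots\dot\cup P_m$. In round one, worker $i$ sends a summary of $P_i$. In round two, the coordinator computes a solution from the summaries.

**STANDARD FACTS.** Let $\mathrm{top}_t(x)$ be the sum of the $t$ largest entries of $x\ge0$. If $\mathrm{top}_t(x)\le\mathrm{top}_t(y)$ for all $t$, then $h(x)\le h(y)$ (see Bhatia, 1997). In particular, the average $\bar\rho=\frac1k\sum_j\rho_j$ satisfies $h(\bar\rho,\dots,\bar\rho)\le h(\rho)$.

For a multiset $Q$, let $\Gamma(Q)$ be the first $\min\{k+1,|Q|\}$ points of a farthest-first traversal (Gonzalez, 1985). Let $\Delta(Q)$ be the radius with which the first $k$ of them cover $Q$. If $\Delta(Q)>0$, the $k+1$ points are pairwise at least $\Delta(Q)$ apart. Consequently:

- for any $k$ centers, some point of $\Gamma(Q)$ is at distance at least $\Delta(Q)/2$ from all of them;
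- if $V\subseteq Q$, then $\Delta(Q)\ge\Delta(V)/2$.

**PARAMETERS.** For $\varepsilon\in(0,1]$, set
$$\theta=2^{\lceil6/\varepsilon\rceil},\qquad H=\lceil\log_\theta k\rceil,\qquad M=4(64\theta)^H=O_\varepsilon(k^{1+\varepsilon}),\qquad\Lambda=225\,\theta^3.$$
The *rank* of $j\in[k]$ is $\mathrm{rk}(j)=\lceil\log_\theta j\rceil$. For $b\in\{0,\dots,H\}$, define $\omega_b(j)=(2\theta)^{-\max\{0,\mathrm{rk}(j)-b\}}$. At most $\theta^b$ indices have rank at most $b$, so
$$\sum_{j=1}^k\omega_b(j)<\sum_{q\ge0}\theta^{b+q}(2\theta)^{-q}=2\theta^b.\tag{1}$$

## 3 NORM CLUSTERING WITH OUTLIERS UNDER MAPREDUCE SETTING

### 3.1 THE TWO-STAGE ALGORITHM

The basic object is a *layer* of witnesses. We say that $\mathrm{LAYER}(Q)$ *guards* every point of $Q$, and every copy of such a point.

> **Algorithm 1: LAYER$(Q)$**
>
> 1. If $\Delta(Q)=0$, return $\Gamma(Q)$.
> 2. Set $s_0=\lfloor\log_\theta\Delta(Q)\rfloor-H$ and $I=\{s_0,\dots,s_0+2H\}$.
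> 3. For each nonincreasing function $\beta:I\to\{0,\dots,H\}$:
>    - Set $W_\beta=\varnothing$ and $\kappa_\beta(s)=2^{s-s_0}(2\theta)^{H-\beta(s)}$.
>    - Scan $Q$. Add $p$ to $W_\beta$ if $|W_\beta\cap B(p,\theta^s)|<\kappa_\beta(s)$ for all $s\in I$.
>    - Stop the scan early if $|W_\beta|$ reaches $2^{2H+1}(2\theta)^H$.
> 4. Return $\Gamma(Q)\cup\bigcup_\beta W_\beta$.

Let $L=\lceil\log_2(64Mk)\rceil$ and $F=4k^3(L+1)$. Let $D_0$ be the least positive multiple of $F$ that is at least $4z$.

> **Algorithm 2: SUMMARY$(P_i)$**
>
> 1. Set $Q_1=P_i$. While $Q_q\ne\varnothing$, set $W_q=\mathrm{LAYER}(Q_q)$ and $Q_{q+1}=Q_q\setminus W_q$.
> 2. Keep all points of the first $D_0$ layers, with weight one.
> 3. For $D=D_0,2D_0,4D_0,\dots$, process each nonempty *block* $V_D=\bigcup_{D<q\le2D}W_q$:
>    - Set $t=D/F$ and $R_v=2^{v+1-L}\Delta(V_D)$.
>    - In stages $v=0,\dots,L$, repeat the following while possible. Choose a remaining point $x$ of the block with at least $t$ remaining points of the block in $B(x,R_v)$. Remove $x$ and its $t-1$ nearest remaining neighbors as a *cell*. Keep its *representative* $x$ with weight $t$.
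>    - Drop the points left after stage $L$.

The distributed algorithm has two stages.

1. **PARALLEL STAGE:** Worker $i$ sends $S_i=\mathrm{SUMMARY}(P_i)$.
2. **COORDINATOR STAGE:** The coordinator chooses the norms and runs a sequential algorithm on $S=\bigcup_iS_i$.

### 3.2 THEORETICAL ANALYSIS

We first bound the layers and determine where centers can lend each other budget. We then show that guarded points can be added to any clustering. This lets us repair the few cells whose compression is harmful.

**Lemma 1.** *Every layer has at most $M$ points. For $s\in I$, every subset of $W_\beta$ with diameter at most $\theta^s$ has at most $\kappa_\beta(s)$ points.*

*Proof.* There are $\binom{3H+1}{H}\le8^H$ functions $\beta$, and each contributes at most $2(8\theta)^H$ points. Also $|\Gamma(Q)|\le2\theta^H$. For the second claim, apply the insertion test to the last inserted point of the subset. □

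Fix an ordered tuple $C$. We build nested sets of indices $N_s$, for $s\in\mathbb Z$. For all sufficiently small $s$, let $N_s$ contain the lowest index at each distinct center location. Obtain $N_s$ by scanning $N_{s-1}$ in increasing order, keeping an index unless an already kept center is within $\theta^{s-1}$ of it. Then:

- **(N1)** Centers in $N_s$ are pairwise more than $\theta^{s-1}$ apart.
- **(N2)** Every $j\in[k]$ has some $j'\in N_s$ with $j'\le j$ and $d(c_j,c_{j'})\le\sum_{q\le s}\theta^{q-1}\le2\theta^{s-1}$.

Let $\nu_j=\sup\{s:j\in N_s\}$, which may be $\pm\infty$. For $y\in[k]$, put
$$J(y,s)=\{j:\ d(c_y,c_j)\le4\theta^s,\ -\infty<\nu_j\le s+1\}.$$
A triple $(y,s,b)$, with *scale* $s$ and *rank* $b\in\{0,\dots,H\}$, is *crowded* if
$$\sum_{j\in J(y,s)}2^{\nu_j-s}\,\omega_b(j)\ge\tfrac12.\tag{2}$$

**Lemma 2.** *From $C$ alone, one can compute in polynomial time a set of crowded triples, called slots, and a host center for each slot, such that:*

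1. *each center hosts at most $8$ slots;*
2. *at most $16\theta^b$ slots have rank at most $b$;*
3. *for every crowded $(y,s,b)$, some slot of scale $s$ and rank at most $b$ has its host within $12\theta^s$ of $c_y$.*

*Proof.* At each scale, scan the crowded triples by increasing rank. Select a triple if its set $J(y,s)$ is disjoint from those already selected at that scale. An index $j$ then belongs to at most one slot per scale. Its factors $2^{\nu_j-s}$, summed over all slots, total at most
$$\sum_{s\ge\nu_j-1}2^{\nu_j-s}=4.$$

Sum (2) over any $q$ slots and use $\omega_b\le1$. The union of their sets has at least $q/8$ indices. By Hall's theorem, each slot can choose a host from its own set, with no index chosen more than 8 times.

Next, sum (2) over the slots of rank at most $b$. Since $\omega_{b'}\le\omega_b$ for $b'\le b$, their number is at most $8\sum_j\omega_b(j)\le16\theta^b$.

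The set of any crowded $(y,s,b)$ meets the set of some slot $(y',s,b')$ with $b'\le b$. That slot's host is reached from $c_y$ in three steps of length at most $4\theta^s$.

Finally, the sets $N_s$ change only at scales determined by the pairwise center distances. A crowded scale lies in $[\nu_j-1,\nu_j+\log_2(2k)]$ for some finite $\nu_j$. Thus only polynomially many scales matter. □

**Lemma 3.** *Let a layer $W$ guard $p$, and let $\sigma$ assign $W$ to $C$ without outliers. Write $\lambda(w)=d(w,c_{\sigma(w)})$ and $\lambda_W=\max_{w\in W}\lambda(w)$. One of the following holds.*

- **(A)** *Some $w\in W$ satisfies $d(p,w)\le\theta^2(\lambda(w)+\lambda_W/k)$.*
- **(B)** *There are $w^*\in W$ and a crowded triple $(y,s,\mathrm{rk}(\sigma(w^*)))$ with*
$$\lambda(w^*)>\theta^{s-2},\qquad d(p,c_y)\le2\theta^s,\qquad d(p,W)\le\theta^s.$$

*Proof.* Let $W=\mathrm{LAYER}(Q)$ and $\Delta=\Delta(Q)$. We may assume $p\in Q\setminus W$. If $\Delta\le\theta^2\lambda_W/k$, a point of $\Gamma(Q)$ gives (A). Otherwise $\lambda_W<k\Delta/\theta^2<\theta^{s_0+2H-1}$, so we can define
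$$e(w)=\min\{s\in I:\lambda(w)\le\theta^{s-1}\},\qquad\bar e=\max_{w\in W}e(w).$$
For $s\le\bar e$, set
$$\beta(s)=\max\{\mathrm{rk}(\sigma(w)):w\in W,\ e(w)\ge s\},$$
and set $\beta(s)=0$ for $s>\bar e$. This function is nonincreasing, so Alg. 1 constructs $W_\beta$. Write $\kappa=\kappa_\beta$.

*A counting bound.* By (N2), each $w$ has an index $\phi(w)\in N_{e(w)}$ with $\phi(w)\le\sigma(w)$ and $d(w,c_{\phi(w)})\le3\theta^{e(w)-1}$. Given $Y\subseteq W_\beta$ and $j\in\phi(Y)$, let $e_j$ be the largest $e(w)$ over $w\in Y\cap\phi^{-1}(j)$. This set has diameter at most $6\theta^{e_j-1}\le\theta^{e_j}$. Lem. 1 and the definitions give
$$|Y|\le\sum_{j\in\phi(Y)}\kappa(e_j),\qquad\beta(e_j)\ge\mathrm{rk}(j),\qquad e_j\le\nu_j.\tag{3}$$

*The scan was completed.* Taking $Y=W_\beta$ and using (1) with $b=0$ gives
$$|W_\beta|<2^{\bar e+1-s_0}(2\theta)^H.$$
The right side is at most the stopping threshold. It is also at most $\kappa(s)$ for every $s>\bar e$. Hence $p$ was scanned and rejected at some scale $s\le\bar e$. Now take $Y=W_\beta\cap B(p,\theta^s)$, so that $|Y|\ge\kappa(s)\ge1$.

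*Cases giving (A).* If $s=s_0$, every $w\in Y$ has $d(p,w)\le\Delta/k\le2\lambda_W/k$. So assume $s>s_0$. Then $e(w)\ge s$ implies $\lambda(w)>\theta^{s-2}$, and any such $w\in Y$ gives (A).

*The remaining case.* Suppose $e(w)<s$ throughout $Y$, and let $b=\beta(s)$. Since $s\le\bar e$, some $w^*\in W$ has $e(w^*)\ge s$ and $\mathrm{rk}(\sigma(w^*))=b$. In particular $\lambda(w^*)>\theta^{s-2}$.

By (3) and monotonicity, $\beta(e_j)\ge\max\{b,\mathrm{rk}(j)\}$. Dividing (3) by $\kappa(s)$ therefore yields
$$1\le\sum_{j\in\phi(Y)}2^{e_j-s}\,\omega_b(j),$$
and each term is at most $1/2$. All centers in $\phi(Y)$ are within $\theta^s+3\theta^{s-2}\le2\theta^s$ of $p$. By (N1), at most one of them has $\nu_j\ge s+2$. Delete its term, if present. For any $y\in\phi(Y)$, the remaining indices lie in $J(y,s)$. Since $e_j\le\nu_j$, inequality (2) holds, which proves (B). □

Given numbers $\rho_1\ge\dots\ge\rho_k\ge0$, define the *price* of a slot of rank $b$ as $\max\{\rho_a:\mathrm{rk}(a)\ge b\}$. Let $u_j$ be the total price of the slots hosted by $c_j$, and set
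$$\hat\rho_j=14\theta^2(\rho_j+\bar\rho+u_j).\tag{4}$$
For an unsorted vector $\rho$, we first reorder the centers so that it is sorted.

**Lemma 4.** *Let $\sigma$ assign a multiset $Z$ to $C$ without outliers, with cluster costs at most $\rho_1\ge\dots\ge\rho_k$.*

- **(a)** *$h(\hat\rho)\le\Lambda h(\rho)$.*
- **(b)** *If $f=\|\cdot\|_\infty$ and a layer $W\subseteq Z$ guards $p$, then some $j$ satisfies $\max\{d(p,c_j),d(p,W)\}\le\hat\rho_j$.*
- **(c)** *Let $f$ be arbitrary. Suppose each point of a multiset $E$ is given $k^2$ layers that guard it, and all the given layers are pairwise disjoint subsets of $Z$. Then $E$ can be assigned to $C$ without outliers and with cluster costs at most $\hat\rho$. A point's label depends only on $C$, its own layers, and their labels.*

*Proof.* (a) The price of a slot of rank $b$ is $\rho_a$, where $a>\theta^{b-1}$ is the first index of rank $b$. If $a\le t$, then $\theta^b<\theta t$. By Lem. 2, at most $16\theta t$ slots have $a\le t$. Hence the $q$-th largest price is at most $\rho_{\lceil q/(16\theta)\rceil}$. Any $t$ centers host at most $8t$ slots, so $\mathrm{top}_t(u)\le16\theta\,\mathrm{top}_t(\rho)$. Therefore
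$$h(\hat\rho)\le14\theta^2(2+16\theta)\,h(\rho)\le\Lambda h(\rho).$$

(b) Apply Lem. 3. In case (A), take $j=\sigma(w)$ and use $\lambda_W/k\le\bar\rho$. In case (B), Lem. 2 supplies a slot whose host is within $14\theta^s$ of $p$. Its price is at least $\rho_{\sigma(w^*)}>\theta^{s-2}$, so we take $j$ to be that host.

(c) If some layer $W$ of $p$ gives (A), assign $p$ to $\sigma(w)$. Its distance to that center is at most $(\theta^2+1)\lambda(w)+\theta^2\lambda_W/k$. The witnesses $w$ are distinct for distinct $p$. So are the points attaining $\lambda_W$, and their distance vector has $f$-norm at most $\sum_a\rho_a=k\bar\rho$. These assignments thus contribute at most $(\theta^2+1)\rho_j+\theta^2\bar\rho$ to cluster $j$.

Otherwise, all $k^2$ layers of $p$ give (B). Some index $a$ occurs as $\sigma(w^*)$ in at least $k$ of them. Among those, choose the outcome with the smallest scale $s$. Then the layers of $p$ contain $k$ points of cluster $a$ with $\lambda>\theta^{s-2}$. Send $p$ to the slot that Lem. 2 supplies for this outcome, and assign it to the slot's host.

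Suppose a slot of scale $s$ receives $q$ points. Each is within $14\theta^s$ of the host. At least $q/k$ of them chose the same index $a$. Their layers are disjoint, so cluster $a$ contains at least $q$ points with $\lambda>\theta^{s-2}$. The distance vector of all $q$ received points therefore has $f$-norm at most $14\theta^2\rho_a$. The slot has rank at most $\mathrm{rk}(a)$, so its price is at least $\rho_a$. Summing over the slots hosted by $c_j$ gives at most $14\theta^2u_j$. □

We now turn to the cells. A point in a cell of stage $v\ge1$ is *close* if it is within $R_v/4$ of some center of $C$.

**Lemma 5.** *In a block $V_D$, at most $D/(4k^2)$ points are close. Also, at most $D/(4k^2)$ points are dropped or have a close representative.*

*Proof.* After stage $v$, every ball of radius $R_v$ around a remaining point contains fewer than $t$ remaining points. The block is covered by $k$ sets of diameter at most $R_L$, so fewer than $kt$ points are dropped.

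Fix a center and a stage $v\ge1$. The points of that stage within $R_v/4$ of the center have diameter at most $R_{v-1}$, so there are fewer than $t$ of them. If one becomes a representative $x$, its cell takes all remaining points of $B(x,R_{v-1})$. Hence at most one of them is a representative. Both counts are thus at most $k(L+1)t=D/(4k^2)$. □

**Theorem 6.** *For every $\varepsilon\in(0,1]$, there is a deterministic polynomial-time summary, depending only on $P_i,k,z,\varepsilon$, with $O_\varepsilon(k^{1+\varepsilon}(z+k^3\log n))$ weighted points per worker and the following property. For some $\alpha=2^{O(1/\varepsilon)}$, the union $S$ satisfies*
$$\alpha^{-1}\,\mathrm{cost}_{z'}(P,C)\le\mathrm{cost}_{z'}(S,C)\le\alpha\,\mathrm{cost}_{z'}(P,C)$$
*for all $C\in X^k$, all $z'\le z$, and all monotone symmetric norms $f,h$.*

*Proof.* Alg. 2 keeps at most $(4z+F)M$ points in step 2. It keeps at most $FM$ representatives from each of at most $\log_2n$ blocks. Since $F=O_\varepsilon(k^3\log 2k)$, running it with $\varepsilon/2$ gives the stated size.

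Match the members $p$ of each cell with the copies $\tilde p$ of its representative. For a point kept in step 2, let $\tilde p=p$.

*Two observations.* Suppose $E\subseteq P$ has at most $D/(4k^2)$ points in each block $V_D$ of each worker. Suppose $\sigma$ assigns a subset of $P$ containing $P\setminus E$, with at most $z$ outliers. Call a layer *clean* if it contains no outlier and no point of $E$.

If $V_D$ is nonempty, that worker's first $D$ layers contain at most $D/4$ points of $E$ and at most $z\le D/4$ outliers. So at least $D/2$ of them are clean. All of them guard $V_D$.

**(i)** *Each point of $E$ can be given $k^2$ clean layers guarding its block, with no layer used twice.* The blocks up to $V_D$ need at most $D/2$ layers in total, so we allocate greedily in increasing order of $D$.

**(ii)** *The vector of distances $d(p,\tilde p)$, over all stage-0 cells of all workers, has $f$-norm at most half the average cluster cost of $\sigma$.* The blocks up to $V_D$ contain at most $2DM$ points. We can therefore greedily charge each stage-0 point of $V_D$ to a clean layer $W$ among the first $D$, charging each layer at most $4M$ times. By the standard facts, $\lambda_W\ge\Delta(V_D)/4$, so
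$$d(p,\tilde p)\le R_0\le2^{3-L}\lambda_W.$$
The norm is at most $4M\cdot2^{3-L}\le1/(2k)$ times the sum of the cluster costs.

*From $P$ to $S$.* Take an assignment of $P$ with at most $z'$ outliers and sorted costs $\rho$. Let $E$ be the set of close points. By Lem. 5, the observations apply.

For each $p\notin E$ that was not dropped, give $\tilde p$ the label or outlier status of $p$. In a stage $v\ge1$, the displacement is at most $R_v<4d(p,C)$, so the distance to the center grows by a factor of at most 5. By (ii), cluster $j$ costs at most $5\rho_j+\bar\rho/2$.

By (i) and Lem. 4(c), the copies $\tilde p$ with $p\in E$ can be added at cost at most $\hat\rho$. The total is at most $(\Lambda+6)h(\rho)$, with no additional outliers.

*From $S$ to $P$.* Take an assignment of $S$ with at most $z'$ outliers and sorted costs $\rho$. Let $E$ consist of the dropped points and the points with a close representative. Again Lem. 5 applies.

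Give each $p\notin E$ the label or outlier status of $\tilde p$, and let $\rho'$ be the resulting costs. The same distance bound and (ii) give $\rho'_j\le5\rho_j+\overline{\rho'}/2$. Averaging yields $\overline{\rho'}\le10\bar\rho$, and hence
$$\rho'_j\le5\rho_j+5\bar\rho.$$
These upper bounds are sorted and have $h$-norm at most $10h(\rho)$. By (i) and Lem. 4, we can add $E$ and obtain total cost at most $10(\Lambda+1)h(\rho)$. Thus $\alpha=10(\Lambda+1)$ suffices. □

**Corollary 7.** *A sequential $\gamma$-approximation for $(f,h)$-clustering with $z$ outliers yields a two-round $2\alpha^2\gamma$-approximation. After one reply from the coordinator, each worker can label its own points in polynomial time so as to attain this bound.*

*Proof.* In a clustering of $S$, moving each center to the nearest member of its cluster at most doubles every distance. So $S$ has a solution with centers in $S$ and cost at most $2\alpha\,\mathrm{OPT}$. Run the sequential algorithm and apply Theorem 6.

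The reply contains the centers, sorted by their costs on $S$, and the number of copies of each summary point that received each label. Every worker computes the same slots from these centers. The remaining steps of the passage from $S$ to $P$ are local. □

For example, Herold et al. (2025a) give a polynomial-time $(13.5+\varepsilon)$-approximation for $f=\mathrm{top}_t$, $h=\|\cdot\|_1$ and $z=0$. This objective therefore has a polynomial-time two-round constant approximation.

## 4 EXTENSION TO FAIR CENTER SELECTION

In this section $f=\|\cdot\|_\infty$, so cluster costs are radii. The outer norm $h$ remains arbitrary.

### 4.1 ALGORITHMIC FRAMEWORK

1. **PARALLEL STAGE:** Worker $i$ peels $z+1$ layers from $P_i$, stopping if no points remain. Let $S_i$ be their union. For each group still present, it computes $T_{i,\ell}=\mathrm{LAYER}((P_i\setminus S_i)\cap G_\ell)$. It sends all these points, without weights.
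2. **COORDINATOR STAGE:** Let $S=\bigcup_iS_i$ and $T=\bigcup_{i,\ell}T_{i,\ell}$. The coordinator solves the fair problem on $S\cup T$, obtaining centers $C$, radii $\rho$ and outliers $O$. It returns $C$, the radii $\hat\rho$ from (4), and the outliers $O\cap S$.

### 4.2 CORRECTNESS

**Lemma 8.** *If the balls $B(c_j,\rho_j)$ cover $S\setminus O$, where $O\subseteq S$ and $|O|\le z$, then the balls $B(c_j,\hat\rho_j)$ cover $P\setminus O$.*

*Proof.* Points of $S\setminus O$ stay covered because $\hat\rho\ge\rho$. Every point outside $S$ is guarded by $z+1$ disjoint layers in $S$. One of them avoids $O$, and Lem. 4(b) applies. □

**Lemma 9.** *The instance $S\cup T$ has a fair solution with centers in $S\cup T$, at most $z$ outliers, and cost at most $4\Lambda^2\,\mathrm{OPT}$, where $\mathrm{OPT}$ is the fair optimum of $P$.*

*Proof.* Take an optimal solution with centers $C$ and outliers $O^*$. Lem. 8 gives radii of norm at most $\Lambda\,\mathrm{OPT}$ that cover $P\setminus(O^*\cap S)$. In particular they cover all of $T$. Assign each covered point to a ball containing it, and apply (4) again. The resulting radii $r$ satisfy $h(r)\le\Lambda^2\,\mathrm{OPT}$.

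Let $\delta_j$ be the distance from $c_j$ to the nearest point of its group in $S\cup T$. Call $j$ *movable* if $\delta_j\le2r_j$. If $j$ is not movable, then $c_j\notin S$, so a layer $T_{i,\ell}$ of its own group guards it. Lem. 4(b) gives an index $j'$ with
$$\max\{d(c_j,c_{j'}),\delta_j\}\le r_{j'}.$$
Hence $r_{j'}>2r_j$ and $B(c_j,2r_j)\subseteq B(c_{j'},2r_{j'})$. The radii strictly increase, so repeating this step ends at a movable index. Thus the balls $B(c_j,2r_j)$ with movable $j$ cover $P\setminus(O^*\cap S)$.

Replace every center by the nearest point of its group in $S\cup T$. Give movable centers radius $4r_j$, and leave the other clusters empty. This preserves both coverage and quotas. □

**Theorem 10.** *For every monotone symmetric norm of the radii, a sequential $\gamma$-approximation for fair clustering with $z$ outliers yields a two-round $4\Lambda^3\gamma$-approximation. Each worker sends at most*
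$$(z+g+1)M=O_\varepsilon\big(k^{1+\varepsilon}(z+g)\big)$$
*unweighted points, chosen without knowing the norm or the quotas. The coordinator outputs the centers, radii and outliers explicitly.*

*Proof.* By Lem. 9, the sequential algorithm finds radii of norm at most $4\Lambda^2\gamma\,\mathrm{OPT}$. Lems. 8 and 4(a) extend the solution to $P$ at a further factor $\Lambda$. The size bound follows from Lem. 1. □

With $g=1$, the $(3+\varepsilon)$-approximation of Buchem et al. (2024) gives a polynomial-time two-round constant approximation for the sum of radii with outliers. Under quotas, the coordinator can use the fixed-parameter algorithm of Gadekar (2026).

**Remark 11 (other inner norms).** For general $f$, quotas require more interaction. Let $k=1$, $z=0$ and $f=\|\cdot\|_1$, with the center required to lie in $G_1$. One worker holds $N$ points of $G_1$ at mutual distance one. Another holds $\lceil\gamma N\rceil$ points of $G_2$ at the location of one of them. Only that point is a $\gamma$-approximate center. If the coordinator must choose a received point, a deterministic first worker must send all $N$.

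One more exchange suffices. The coordinator broadcasts the summary of Theorem 6. For each summary point and group, each worker returns its nearest point of that group. Given a center $c$, let $x$ be the nearest member of its summary cluster, and let $c'$ be the point of $c$'s group nearest to $x$. Then $d(c,c')\le2d(x,c)$, so replacing $c$ by $c'$ at most triples each distance. The returned candidates therefore contain a fair solution for the summary of cost at most $3\alpha\,\mathrm{OPT}$.

## 5 LOWER BOUNDS

Both bounds hold with $z=0$ and $f=\|\cdot\|_\infty$. The first shows that the linear size available for k-center cannot be retained for all norms.

**Theorem 12.** *Fix $\alpha\ge1$. For infinitely many $k$ there is a finite metric space $P$ with the following property. Any $S\subseteq P$ satisfying $\mathrm{cost}_0(P,C)\le\alpha\,\mathrm{cost}_0(S,C)$ for all $C\in P^k$ and all monotone symmetric $h$ has $k^{1+\Omega(1/\log\log k)}$ points.*

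*Proof.* For $t\ge1$, put $D=\lceil12\alpha t^2\rceil$, $N=D^{5t}$ and $k=2N$. Build a tree of depth $3t$. Below every node of depth $0,3,\dots,3t-3$, attach two subtrees of height three that share only that node:

- type 0 has successive branching factors $D^2,D,D^2$, giving level sizes $D^2,D^3,D^5$;
- type 1 has successive branching factors $D,D^3,D$, giving level sizes $D,D^4,D^5$.

Each type is thinner than the other by a factor $D$ at one level. Let $P$ be the leaves of $D$ such trees. Distinct leaves whose lowest common ancestor has depth $q$ are at distance $D^{-q}$. Leaves in different trees are at distance one.

For $\tau\in\{0,1\}^t$, let $P_\tau$ be the $DN$ leaves whose paths follow the types $\tau$. Suppose $|S|<2^tN$, and choose $\tau$ with $|S\cap P_\tau|\le N$. Let $N_q$ be the number of depth-$q$ ancestors of $P_\tau$ in one tree, so that $N_{q+1}\ge DN_q$. Let $\rho^*\in\mathbb R^k$ have $N_q$ entries equal to $D^{-q}$ for each $q=1,\dots,3t$, and zeros elsewhere. Define
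$$h(x)=\max_{a\in[k]}\ \mathrm{top}_a(|x|)/\mathrm{top}_a(\rho^*).$$

Consider the leaves that first deviate from $\tau$ at a given position. At the depth $q$ where the deviating type is thinner, they have $D\cdot N_q/D=N_q$ ancestors over all trees. So $N_q$ balls of radius $D^{-q}$ cover them. Cover $S\cap P_\tau$ by at most $N=N_{3t}$ singletons. This gives centers with $\mathrm{cost}_0(S,C)\le1$.

Now suppose radii $\rho$ with $h(\rho)\le\alpha$ cover $P$. For $0\le q<3t$, let $n_q$ count the radii that are at least $D^{-q}$. Since $N_qD^{-q}$ is nondecreasing,
$$n_qD^{-q}\le\alpha\,\mathrm{top}_{n_q}(\rho^*)\le\alpha\big(qN_qD^{-q}+n_qD^{-q-1}\big).$$
Thus $n_q\le2\alpha qN_q$, and in particular $n_0=0$. For $1\le q\le 3t$, a ball of radius less than $D^{1-q}$ contains at most $N/N_q$ points of $P_\tau$. The balls therefore cover at most
$$\sum_{q<3t}2\alpha qN+k\le(9\alpha t^2+2)N<DN$$
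points of $P_\tau$, a contradiction. Hence $|S|\ge2^{t-1}k$, and $t=\Theta(\log k/\log\log k)$. □

The second bound shows that the symmetry of $h$ is essential. It uses a tree metric, as in the hardness proof for non-uniform k-center by Chakrabarty et al. (2020).

**Theorem 13.** *Let $\alpha\ge1$, $D=2\alpha$ and $h(\rho)=\max_jD^j|\rho_j|$. Any protocol that finds $\alpha$-approximate centers with probability at least $2/3$ uses $\Omega(2^k)$ bits on some inputs with $n=O(2^k)$. This holds with two workers and any number of rounds.*

*Proof.* Deciding whether two subsets of an $N$-element universe intersect requires $\Omega(N)$ bits of randomized communication (Kalyanasundaram & Schnitger, 1992). Let the subsets be $A_1,A_2\subseteq\{0,1\}^{k-1}$, and let $X=\{0,1\}^{k-1}\times\{0,1,2\}$. Distinct points are at distance $D^{-q}$, where $q$ is the length of the longest common prefix of their strings. Worker $i\in\{1,2\}$ holds $(x,i)$ for all $x\notin A_i$. Worker 1 also holds every $(x,0)$.

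Suppose $x\in A_1\cap A_2$. For $j<k$, let center $j$ serve the strings that first differ from $x$ in position $j$. Let center $k$ serve $(x,0)$. The cost is at most one.

Conversely, in a solution of cost less than $D$, center $j<k$ serves points from at most $2^{k-1-j}$ strings. These counts sum to $2^{k-1}-1$, so some string $x$ is served entirely by center $k$. That center has radius less than $D^{1-k}$ and serves only its own location. Therefore $c_k=(x,0)$ and $x\in A_1\cap A_2$.

The workers can thus decide intersection by running the protocol and testing the string of $c_k$, using $O(k)$ further bits. □

## 6 CONCLUSION

We showed that witnesses counted at many scales give one dimension-independent summary for all cluster-aware norm objectives with outliers. Up to a constant factor, these problems are as approximable in two MAPREDUCE rounds as they are sequentially. For norms of the radii, the summary also supports group quotas and has size almost linear in $k$. It remains open to find the best distortion, to reduce the $k^{4+\varepsilon}\log n$ term, and to achieve size $k^{1+o(1)}(z+g)$ for norms of the radii with one fixed constant.
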